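\documentclass[aos]{imsart}
\RequirePackage{amsthm,amsmath,amsfonts,amssymb}
\def\Sr{\mathcal{S}_r}
\def\rmspan{{\rm span}}
\def\pca{{\rm pca}}
\def\cdm{{\rm cdm}}
\def\ppca{{\rm ppca}}
\renewcommand{\bar}{\overline}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}[section]

\begin{document}
\begin{frontmatter}
\title{On the direction-robustness of product-PCA against a single outlier of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Direction-robustness of product-PCA}

\begin{abstract}
Product-PCA (PPCA) and cross-data-matrix PCA (CDM-PCA) combine the covariance matrices of two half-samples by multiplication. Their advantage over PCA under contamination has been attributed to a better ordering of eigenvalues. This article asks whether some outlier can make their estimated directions worse than those of PCA. We work at the population level, with a positive definite covariance matrix having distinct eigenvalues, and add one outlier of arbitrary size and direction to one half. We first solve this model exactly. We then prove that, for the first principal direction, PPCA is never worse than CDM-PCA, and CDM-PCA is never worse than PCA. The latter comparison extends to subspaces of every rank $r$ under the largest principal angle. In contrast, the subspace of PPCA can be worse than that of PCA: in the mean cosine of the principal angles for every $r\ge2$, and in the largest angle for every $r\ge5$, by a factor arbitrarily close to $\sqrt r/2$. Finally, consider random samples in fixed dimension with known mean. For every regularly varying distribution with tail index in $(2,6)$ whose extremes are not confined to the first principal axis, PPCA estimates that axis with strictly smaller risk than PCA in large samples. The number six cannot be increased.
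\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec.intro}

Let $X\in\mathbb R^p$, $p\ge2$, have mean zero and covariance matrix $\Sigma$. Throughout, $\Sigma$ has eigenvalues $\lambda_1>\cdots>\lambda_p>0$ and eigenvectors $\gamma_1,\ldots,\gamma_p$. For a given rank $r<p$, the target of principal component analysis (PCA) is $\Sr=\rmspan(\gamma_1,\ldots,\gamma_r)$. Suppose that a sample is split at random into halves with covariance matrices $S_1$ and $S_2$. The usual PCA reports the eigenvalues $\tilde\lambda_j$ and eigenvectors $\tilde\gamma_j$ of $\frac12(S_1+S_2)$. Two other methods start from the singular value decomposition
\[
S_1^{1/2}S_2^{1/2}=\sum_{j=1}^p\hat\lambda_ju_jv_j^\top,\qquad \hat\lambda_1\ge\cdots\ge\hat\lambda_p .
\]
The product-PCA (PPCA) of Hung and Huang (2023) and the cross-data-matrix PCA (CDM-PCA) of Yata and Aoshima (2010) report, respectively, the unit vectors
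\begin{equation}\label{def}
\hat\gamma_j\propto u_j+v_j\qquad{\rm and}\qquad \bar\gamma_j\propto S_1^{1/2}u_j+S_2^{1/2}v_j .
\end{equation}
We write $\tilde{\mathcal S}_r$, $\bar{\mathcal S}_r$ and $\hat{\mathcal S}_r$ for the spans of the first $r$ directions of PCA, CDM-PCA and PPCA.

Hung and Huang (2023) showed that PPCA has the same limiting distribution as PCA on clean data. They then contaminated one half by a point mass at $x$, with overall proportion $\varepsilon$, and expanded both methods to order $\varepsilon^2$. To this order the cosine between $\gamma_j$ and its estimate is the same for both. The methods differ in the ratios $\rho_{jk}=\lambda_j/(\lambda_j+\lambda_k)$, $j\le r<k$, and PPCA is judged better for those $x$ at which a measure $\tau(x)$ of this difference is positive. Later work follows the same line. Hung, Yeh and Huang (2024) found, in high dimensions, the sizes at which outliers orthogonal to the signal overtake it. Hung {\it et al.} (2025) extended the second-order analysis to general means of several covariance matrices, and again traced the gain to the ordering of eigenvalues.

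\subsection{Motivating examples}

A user of PCA ultimately needs accurate directions, and the ordering measure need not point to the method that provides them. As explained in Section~\ref{sec.exact}, the contamination above amounts to the pair
\begin{equation}\label{model}
S_1=\Sigma+2yy^\top,\qquad S_2=\Sigma,\qquad y=\sqrt\varepsilon\,x .
\end{equation}

\begin{ex}\label{ex1}
Let $\Sigma={\rm diag}(4,1)$. For $y=(1,2)^\top$, the angles that $\tilde\gamma_1$, $\bar\gamma_1$ and $\hat\gamma_1$ make with $\gamma_1$ are $45.0^\circ$, $30.3^\circ$ and $26.3^\circ$. For $y=(4,1)^\top$, the perturbed value of $\rho_{12}$ is $0.948$ under PCA and $0.917$ under PPCA, so the ordering measure prefers PCA. Yet the three angles are $12.0^\circ$, $10.3^\circ$ and $8.8^\circ$, ranked as before.
\end{ex}

This suggests that the ranking holds for every outlier. The next example shows that care is needed when several directions are estimated together.

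\begin{ex}\label{ex2}
Let $r=9$ and $p=10$. Appendix~\ref{app.span} gives a sequence of pairs $(\Sigma,y)$ along which the largest principal angle to $\Sr$ tends to $10^\circ$ for PCA and to $14.7^\circ$ for PPCA.
\end{ex}

We are thus led to a question that, as far as we know, has not been raised: {\it is there an outlier for which PPCA estimates the principal directions less accurately than PCA?} An expansion in $\varepsilon$ cannot settle it, since the question concerns outliers of all sizes.

\subsection{Contribution and organization}

We solve model~(\ref{model}) in closed form and obtain the following answers.
\begin{enumerate}
\item[(A)] In model (\ref{model}), for every $\Sigma$ and $y$, the first direction of PPCA is at least as accurate as that of CDM-PCA, which is at least as accurate as that of PCA. The comparison of PPCA with CDM-PCA holds for each direction separately, under the angle to $\Sr$.
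\item[(B)] In the same model, the subspace of CDM-PCA is never worse than that of PCA in the largest principal angle. The subspace of PPCA is the best of the three for small outliers, but it can be worse than that of PCA for large ones.
\item[(C)] For random samples with fixed $p$ and known mean, (A) yields a strict reduction in the large-sample risk of the first direction. This holds under every regularly varying distribution with tail index in $(2,6)$ whose extremes are not confined to $\pm\gamma_1$, and it can fail at every index above six.
\end{enumerate}
Hung and Huang (2023) observed numerically that PPCA is more robust than CDM-PCA and left the reason open. Findings (A)--(B) explain this for a single outlier and show where it stops being true. An earlier comparison of CDM-PCA with PCA, based on a perturbation approximation, is due to Wang and Huang (2022). Our proofs start from the classical secular equation for a rank-one update (Bunch, Nielsen and Sorensen, 1978). The step from (A) to (C) uses the familiar principle that large deviations of heavy-tailed sums come from a single observation (see Hult {\it et al.}, 2005).

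Section~\ref{sec.exact} gives the exact solution, Section~\ref{sec.robust} compares the three methods, and Section~\ref{sec.risk} treats random samples. Section~\ref{sec.disc} lists what remains open. The proofs are in the Appendix.

\section{The Exact Effect of an Outlier}\label{sec.exact}

Let $F$ be the distribution of $X$ and $F_{x,\varepsilon}=(1-\varepsilon)F+\varepsilon\delta_x$. In Hung and Huang (2023), PCA is evaluated at $F_{x,\varepsilon}$ and PPCA at $(F_{x,2\varepsilon},F)$. The covariance matrix of $F_{x,\varepsilon}$ is $(1-\varepsilon)(\Sigma+\varepsilon xx^\top)$, and scalar factors do not affect the directions of these two methods. For them, (\ref{model}) is therefore exactly that contamination model, for every $\varepsilon\in(0,\frac12)$. The directions of CDM-PCA do depend on the factor $1-2\varepsilon$. For that method, (\ref{model}) is the limit $\varepsilon\to0$ with $y$ fixed, which is the form in which one extreme observation enters a large sample.

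Call $y$ {\it generic} if $\gamma_k^\top y\ne0$ for every $k$. Put $\lambda_0=\infty$ and
\[
m(z)=y^\top(\Sigma-zI)^{-1}y .
\]

\begin{thm}\label{thm.exact}
Assume (\ref{model}) with $y$ generic, and let $1\le j\le p$.
\begin{enumerate}
\item[(a)] $\tilde\lambda_j$ and $\hat\lambda_j$ are the unique roots in $(\lambda_j,\lambda_{j-1})$ of $1+m(z)=0$ and of $1+m(z)+m(-z)=0$, respectively. Moreover, $\hat\lambda_j<\tilde\lambda_j$.
\item[(b)] $\tilde\gamma_j\propto(\tilde\lambda_jI-\Sigma)^{-1}y$ and $\bar\gamma_j\propto(\hat\lambda_jI-\Sigma)^{-1}y$. In particular, $\bar\gamma_j$ is the $j$th eigenvector of
\[
\Sigma+\omega_jyy^\top,\qquad \omega_j=\frac1{1+y^\top(\Sigma+\hat\lambda_jI)^{-1}y}.
\]
\item[(c)] $\hat\gamma_j\propto\Phi_j(\Sigma)\bar\gamma_j$, where the function $\Phi_j$, given in (\ref{Phi}), is positive and strictly increasing on $[0,\infty)$.
\end{enumerate}
\end{thm}

Neither product method assigns weights to observations, but part (b) shows that CDM-PCA acts as if it did. Each of its directions is a direction of PCA in which the outlier is discounted according to a ridge Mahalanobis distance, the ridge being the estimated eigenvalue. Part (c) identifies what PPCA adds. It passes this direction through a filter that favors large eigenvalues of the {\it clean} matrix $\Sigma$.

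\begin{rmk}
Let $\|y\|\to\infty$ along a unit vector $e$. Then $\tilde\gamma_1$ and $\bar\gamma_1$ tend to $\pm e$. Since $S_1^{1/2}S_2^{1/2}/\|y\|\to\sqrt2\,ee^\top\Sigma^{1/2}$, the direction $\hat\gamma_1$ tends to the bisector of $e$ and $\Sigma^{1/2}e$. Thus the effect of the filter persists for arbitrarily large outliers.
\end{rmk}

\section{The Direction-Robustness of PPCA}\label{sec.robust}

Let $\theta_r(w)\in[0,\pi/2]$ be the angle between a vector $w$ and $\Sr$. For an $r$-dimensional subspace $\mathcal T$, let $\Theta(\mathcal T)$ be its largest principal angle with $\Sr$, and let $\xi(\mathcal T)$ be the mean cosine of its $r$ principal angles. The latter is the similarity measure $\xi_r$ used in the simulations of Hung and Huang (2023).

We state strict inequalities for generic $y$. By continuity, their non-strict versions hold for every $y$ at which the eigenvalues defining the estimates are simple.

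\subsection{Individual directions}

\begin{thm}[Direction-robustness of PPCA]\label{thm.dir}
Assume (\ref{model}) with $y$ generic. For every $r<p$,
\[
\theta_r(\hat\gamma_1)<\theta_r(\bar\gamma_1)<\theta_r(\tilde\gamma_1),\qquad{\rm and}\qquad
\theta_r(\hat\gamma_j)<\theta_r(\bar\gamma_j)\quad\mbox{for all }j .
\]
Moreover, $\hat\gamma_1^\top\Sigma\hat\gamma_1>\bar\gamma_1^\top\Sigma\bar\gamma_1>\tilde\gamma_1^\top\Sigma\tilde\gamma_1$, and $\hat\gamma_j^\top\Sigma\hat\gamma_j>\bar\gamma_j^\top\Sigma\bar\gamma_j$ for all $j$.
\end{thm}

With $r=1$, this answers our question for the first direction. No condition is placed on the size of the outlier, the eigenvalue gaps or the sign of $\tau(x)$. There is no conflict with the second-order equivalence found by Hung and Huang (2023): for small $\varepsilon$, the cosines first differ at order $\varepsilon^3$ (see (\ref{small})).

\subsection{The leading eigen-subspace}

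The weights $\omega_j$ vary with $j$, so $\bar{\mathcal S}_r$ is in general not the PCA subspace for a discounted outlier. Its basis vectors are not orthogonal, and their individual accuracy does not control their span. The comparison with PCA nevertheless holds at every rank.

\begin{thm}\label{thm.cdm}
Assume (\ref{model}) with $y$ generic. Then $\Theta(\bar{\mathcal S}_r)<\Theta(\tilde{\mathcal S}_r)$ for every $r<p$.
\end{thm}

Since $\bar\gamma_j\in\bar{\mathcal S}_r$ for $j\le r$, Theorems~\ref{thm.dir}--\ref{thm.cdm} give the following.

\begin{cor}\label{cor}
Under the same assumptions, $\max_{j\le r}\theta_r(\hat\gamma_j)<\Theta(\tilde{\mathcal S}_r)$.
\end{cor}

PPCA improves on every basis vector of CDM-PCA, and one might expect it to improve on their span. However, it applies a different filter to each vector, and the expectation turns out to be false for large outliers.

\begin{thm}\label{thm.span}
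Assume (\ref{model}).
\begin{enumerate}
\item[(a)] For each $\Sigma$ there is $\delta>0$ such that, for all generic $y$ with $\|y\|<\delta$ and all $r<p$,
\[
\Theta(\hat{\mathcal S}_r)<\Theta(\bar{\mathcal S}_r)<\Theta(\tilde{\mathcal S}_r)\qquad{\rm and}\qquad
\xi(\hat{\mathcal S}_r)>\xi(\bar{\mathcal S}_r)>\xi(\tilde{\mathcal S}_r).
\]
\item[(b)] For each $r<p$ and $\theta\in(0,\pi/2)$ there is a sequence of pairs $(\Sigma,y)$, with $y$ generic, along which
\[
\Theta(\tilde{\mathcal S}_r)\to\theta\qquad{\rm and}\qquad \tan\Theta(\hat{\mathcal S}_r)\to\sqrt r\,\tan(\theta/2).
\]
\item[(c)] For each $r\ge2$ and $p\ge r+2$ there are $\Sigma$ and a generic $y$ with $\xi(\hat{\mathcal S}_r)<\xi(\tilde{\mathcal S}_r)$.
\end{enumerate}
\end{thm}

Part (a) covers the regime of Hung and Huang (2023), in which $x$ is fixed and $\varepsilon$ is small. There PPCA gives the best subspace for every generic $x$, including those with $\tau(x)<0$. In part (b), the ratio of the two limiting angles tends to $\sqrt r/2$ as $\theta\to0$. For $r\ge5$, PPCA can therefore lose to both competitors while Corollary~\ref{cor} remains in force. We summarize these results as follows.

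\medskip\hrule\vspace{0.2cm}\noindent{\bf The three methods under a single outlier, model (\ref{model})}\vspace{0.2cm}\hrule
\begin{enumerate}
\item[(A)] For the first direction, PPCA is never worse than CDM-PCA, and CDM-PCA is never worse than PCA.
\item[(B)] Under $\Theta$, CDM-PCA is never worse than PCA at any rank, whereas PPCA can be worse when $r\ge5$. Under $\xi$, and for $p\ge r+2$, PPCA is never worse than PCA if and only if $r=1$.
\end{enumerate}
\hrule\medskip

\section{Risk under Heavy Tails}\label{sec.risk}

Because Theorem~\ref{thm.dir} holds for all outliers, it can be averaged over any distribution of extreme observations. Let $p$ be fixed, let $n$ be even, and let $X_1,\ldots,X_n$ be independent copies of $X$. As the mean is known, let $S_1$ and $S_2$ be the averages of $X_iX_i^\top$ over the two halves. An estimate that is not uniquely defined may be chosen in any measurable way. Write $R^\pca_n$, $R_n^\cdm$ and $R_n^\ppca$ for the expectation of the loss $\sin^2\theta_1(\cdot)$ at $\tilde\gamma_1$, $\bar\gamma_1$ and $\hat\gamma_1$. Write $\ell^\pca(y)$, $\ell^\cdm(y)$ and $\ell^\ppca(y)$ for the same losses in model (\ref{model}).

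Recall that $X$ is {\it regularly varying} with index $\alpha$ and spectral measure $H$ if $P(\|X\|>t)$ equals $t^{-\alpha}$ times a slowly varying function, and the law of $X/\|X\|$ given $\|X\|>t$ converges weakly to $H$. Define
\[
\pi_n=nP(\|X\|>\sqrt n),\qquad \mu(dy)=\alpha\varrho^{-\alpha-1}\,d\varrho\,H(de)\quad{\rm for}\quad y=\varrho e,\ \|e\|=1 .
\]

\begin{thm}\label{thm.risk}
Let $X$ be regularly varying with index $\alpha$ and spectral measure $H$.
\begin{enumerate}
\item[(a)] If $2<\alpha<6$, then
\[
\frac{R_n^\pca-R_n^\cdm}{\pi_n}\to\int(\ell^\pca-\ell^\cdm)\,d\mu,\qquad
\frac{R_n^\cdm-R_n^\ppca}{\pi_n}\to\int(\ell^\cdm-\ell^\ppca)\,d\mu .
\]
Both limits are finite and nonnegative. The first is positive unless $H$ is concentrated on $\{\pm\gamma_1\}$. The second is positive unless $H$ is concentrated on $\{\pm\gamma_1\}\cup\gamma_1^\perp$.
\item[(b)] If $2<\alpha<4$ and $H$ is not concentrated on $\{\pm\gamma_1\}$, then
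\[
\frac{R_n^\ppca}{R_n^\pca}\to\frac{\int\ell^\ppca\,d\mu}{\int\ell^\pca\,d\mu}\in(0,1).
\]
\item[(c)] For every $\Sigma$ and every $\alpha>6$, there is such an $X$ for which $R_n^\pca<R_n^\ppca$ for all large $n$.
\end{enumerate}
\end{thm}

No symmetry of the distribution and no independence of its coordinates is required. Part (a) applies, for example, to the multivariate $t_5$ distribution, although PPCA and PCA have the same limiting normal law there. The gain is of order $\pi_n=n^{1-\alpha/2+o(1)}$, which exceeds $n^{-2}$ because $\alpha<6$. When $\alpha<4$, PPCA removes a fixed fraction of the risk.

\section{Discussion}\label{sec.disc}

We have shown that product integration protects the estimated directions as well as their ordering, and that this protection can be lost when the directions of PPCA are assembled into a subspace. Three points delimit these findings.
\begin{itemize}
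\item {\bf Ranks two to four.} We do not know whether $\Theta(\hat{\mathcal S}_r)\le\Theta(\tilde{\mathcal S}_r)$ always holds in model (\ref{model}) for $r=2,3,4$, nor whether $\sqrt r/2$ is the worst factor for larger $r$.
\item {\bf Several outliers and diverging dimension.} Theorem~\ref{thm.dir} holds for every $p$, but it concerns one outlier. By Theorem~\ref{thm.risk}(c), it cannot extend to arbitrary pairs $(S_1,S_2)$. Our risk comparison is limited to fixed $p$ and the first direction, and it leaves out $\alpha=6$.
\item {\bf Other integration methods.} For the harmonic mean recommended by Hung {\it et al.} (2025), model (\ref{model}) gives $\Sigma+yy^\top/(1+y^\top\Sigma^{-1}y)$ by the Sherman--Morrison formula. A single weight then serves all directions, and the comparison of first directions with PCA is immediate. We do not claim that PPCA improves on that method.
\end{itemize}

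\appendix
\section{Proofs}

We use coordinates in which $\gamma_k$ is the $k$th unit vector $e_k$, and put $s_k=\sqrt{\lambda_k}$. For generic $y$, signs are chosen so that every $y_k>0$. We write $z+\Sigma$ for $zI+\Sigma$. For $\tau\in[0,1]$, which from now on is only a parameter, define
\[
\Psi_\tau(z)=1+m(z)+\tau m(-z).
\]
Let $y$ be generic. For $z>0$ away from the poles,
\[
\Psi_\tau'(z)=\sum_ky_k^2\{(\lambda_k-z)^{-2}-\tau(\lambda_k+z)^{-2}\}>0 .
\]
Hence $\Psi_\tau$ has exactly one root $\sigma_j(\tau)$ in each interval $(\lambda_j,\lambda_{j-1})$, and
\begin{equation}\label{dot}
\frac{d\sigma_j}{d\tau}=-\frac{m(-\sigma_j)}{\Psi_\tau'(\sigma_j)}<0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm.exact}}

(a) The secular equation of $\Sigma+yy^\top$ is $\Psi_0(z)=0$, and a root $z$ has eigenvector $(z-\Sigma)^{-1}y$. The pairs $(\hat\lambda_j^2,v_j)$ are the eigenpairs of
\begin{equation}\label{right}
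\Sigma^2+2\Sigma^{1/2}yy^\top\Sigma^{1/2},
\end{equation}
whose secular equation at $z^2$ is $1+\sum_k2\lambda_ky_k^2/(\lambda_k^2-z^2)=\Psi_1(z)=0$. Thus $\hat\lambda_j=\sigma_j(1)<\sigma_j(0)=\tilde\lambda_j$.

(b) Fix $j$ and drop it from the notation. Put $\sigma=\hat\lambda_j$, $q=\sqrt\sigma$, $A=\Sigma+2yy^\top$, $f=A^{1/2}u/q$ and $g=\Sigma^{1/2}v/q$. The singular value equations give
\begin{equation}\label{fg}
u=A^{1/2}g/q,\quad v=\Sigma^{1/2}f/q,\quad Ag=\sigma f,\quad \Sigma f=\sigma g,\quad f^\top g=1 .
\end{equation}
The last three relations are those of Wang and Huang (2022) for CDM-PCA. Let $h=f+g$, $d=f-g$ and $c=2y^\top g$. Since $\Sigma g=\sigma f-cy$,
\begin{equation}\label{hd}
(\sigma-\Sigma)h=cy,\qquad (\sigma+\Sigma)d=cy .
\end{equation}
As $f^\top g=1$, we have $h\ne0$. As $\sigma$ is not an eigenvalue of $\Sigma$, it follows that $c\ne0$ and $\bar\gamma_j\propto h\propto(\sigma-\Sigma)^{-1}y$. Finally, $\Psi_1(\sigma)=0$ can be written as $1+\omega_jm(\sigma)=0$, which is the secular equation of $\Sigma+\omega_jyy^\top$.

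(c) By (\ref{fg}), $(A-\sigma)g=\sigma d$ and $(\Sigma-\sigma)f=-\sigma d$. Therefore
\[
u-g=q^{-1}(A^{1/2}-q)g=q(A^{1/2}+q)^{-1}d,\qquad v-f=-q(\Sigma^{1/2}+q)^{-1}d,
\]
and so
\begin{equation}\label{uv}
u+v=h-q\big\{(\Sigma^{1/2}+q)^{-1}-(A^{1/2}+q)^{-1}\big\}d .
\end{equation}
Put $D=1+2m(-\sigma)$. By (\ref{hd}) and the Sherman--Morrison formula, $d=cD(A+\sigma)^{-1}y$. Let $(a_i^2,z_i)$ be the eigenpairs of $A$, with $a_i>0$ and $\|z_i\|=1$, and let $\eta_i=z_i^\top y$. From $(a_i^2-s_k^2)e_k^\top z_i=2\eta_iy_k$ we obtain
\[
e_k^\top\big\{(\Sigma^{1/2}+q)^{-1}-(A^{1/2}+q)^{-1}\big\}z_i=\frac{2\eta_iy_k}{(a_i+s_k)(s_k+q)(a_i+q)} .
\]
Insert this into (\ref{uv}) and use $cy_k=(q^2-s_k^2)h_k$. The result is $u+v=\Phi_j(\Sigma)h$, where for $s\ge0$
\begin{equation}\label{Phi}
\Phi_j(s^2)=1-\sum_{i=1}^p\kappa_i\,\frac{q-s}{a_i+s},\qquad
\kappa_i=\frac{2qD\eta_i^2}{(a_i^2+\sigma)(a_i+q)} .
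\end{equation}
The $\kappa_i$ are nonnegative and not all zero, so $\Phi_j$ is strictly increasing. Moreover,
\[
1-\Phi_j(0)\le D\sum_i\frac{2\sigma\eta_i^2}{a_i^2(a_i^2+\sigma)}
=D\big\{2y^\top A^{-1}y-2y^\top(A+\sigma)^{-1}y\big\}<1,
\]
because $2y^\top A^{-1}y=2m(0)/\{1+2m(0)\}<1$ and $2y^\top(A+\sigma)^{-1}y=1-1/D$. Hence $\Phi_j$ is positive. \qed

\subsection{Proof of Theorem~\ref{thm.dir}}

Suppose that $w$ has no zero coordinate and that $w_k'=t_kw_k$ with $t_1>\cdots>t_p>0$. Then
\[
\tan^2\theta_r(w')=\frac{\sum_{k>r}t_k^2w_k^2}{\sum_{k\le r}t_k^2w_k^2}
\le\frac{t_{r+1}^2}{t_r^2}\tan^2\theta_r(w)<\tan^2\theta_r(w).
\]
By Theorem~\ref{thm.exact}, this applies to $w=\bar\gamma_j$ and $w'\propto\hat\gamma_j$ with $t_k=\Phi_j(\lambda_k)$. It also applies to $w=\tilde\gamma_1$ and $w'\propto\bar\gamma_1$ with $t_k=1+(\tilde\lambda_1-\hat\lambda_1)/(\hat\lambda_1-\lambda_k)$. The statements on variance follow from the identity $w^\top\Sigma w=\lambda_p+\sum_{r<p}(\lambda_r-\lambda_{r+1})\cos^2\theta_r(w)$ for unit vectors. \qed

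\subsection{Proof of Theorem~\ref{thm.cdm}}

Let $h_j=(\sigma_j(\tau)-\Sigma)^{-1}y$ and $\mathcal H_\tau=\rmspan(h_1,\ldots,h_r)$. By Theorem~\ref{thm.exact}, $\mathcal H_0=\tilde{\mathcal S}_r$ and $\mathcal H_1=\bar{\mathcal S}_r$. We show that $t=\tan\Theta(\mathcal H_\tau)$, which is continuous on $[0,1]$, has a negative derivative at every $\tau\in(0,1]$.

\smallskip\noindent{\it Step 1: a positive matrix.}
Put $\Pi(z)=\prod_{j\le r}(\sigma_j-z)$. By partial fractions, $\mathcal H_\tau$ consists of the vectors with coordinates $y_kP(\lambda_k)/\Pi(\lambda_k)$, where $P$ is a polynomial of degree less than $r$. By Lagrange interpolation, $\mathcal H_\tau$ is the graph of the matrix $T:\Sr\to\Sr^\perp$ with entries
\[
T_{ki}=\frac{y_k\Pi(\lambda_i)}{y_i\Pi(\lambda_k)}\prod_{l\le r,\,l\ne i}\frac{\lambda_l-\lambda_k}{\lambda_l-\lambda_i},\qquad i\le r<k,
\]
and $t=\|T\|$. Both $\Pi(\lambda_i)$ and the product have sign $(-1)^{r-i}$, so $T_{ki}>0$. By the Perron--Frobenius theorem, $t$ is a simple singular value. It has positive unit singular vectors $\phi,\psi$, with $T\phi=t\psi$ and $T^\top\psi=t\phi$. Set
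\[
w=(\phi,\,t\psi)\in\mathcal H_\tau,\qquad w^*=(\phi,\,-\psi/t)\in\mathcal H_\tau^\perp .
\]
Write $w=\sum_{j\le r}c_jh_j$ and $B(z)=w^{*\top}(z-\Sigma)^{-1}y$, so that $B(\sigma_j)=0$ for $j\le r$.

Regard $T$ as a function of $\sigma_1,\ldots,\sigma_r$. Since $\partial\log T_{ki}/\partial\sigma_j=(\sigma_j-\lambda_i)^{-1}-(\sigma_j-\lambda_k)^{-1}$,
\[
\frac{\partial\log t}{\partial\sigma_j}=\sum_{i\le r}\frac{\phi_i^2}{\sigma_j-\lambda_i}-\sum_{k>r}\frac{\psi_k^2}{\sigma_j-\lambda_k}
=w^{*\top}(\sigma_j-\Sigma)^{-1}w=-c_jB'(\sigma_j).
\]
The last equality holds because $(\sigma_j-\Sigma)^{-1}h_l=(h_j-h_l)/(\sigma_l-\sigma_j)\in\mathcal H_\tau$ for $l\le r$, $l\ne j$. Together with (\ref{dot}), this gives
\begin{equation}\label{deriv}
\frac{d\log t}{d\tau}=-\sum_{j\le r}c_jK(\sigma_j),\qquad K(z)=-\frac{m(-z)B(z)}{\Psi_\tau(z)},
\end{equation}
where $K$ is extended continuously to $\sigma_1,\ldots,\sigma_r$.

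\smallskip\noindent{\it Step 2: $K$ is positive and decreasing on $(\sigma_{r+1},\infty)$.}
The function $m$ has a zero $\nu_l\in(\lambda_l,\lambda_{l-1})$ for each $l\ge2$. Put $\nu_1=\infty$. As $z$ runs through $(\lambda_l,\nu_l)$, the function $\Psi_\tau(-z)$ starts at $-\infty$ and ends at a positive value. It therefore has a zero $\sigma_l'\in(\lambda_l,\nu_l)$. Counting degrees,
\[
\Psi_\tau(z)=\prod_{l=1}^p\frac{(z-\sigma_l)(z+\sigma_l')}{(z-\lambda_l)(z+\lambda_l)},\qquad
m(-z)=\|y\|^2\,\frac{\prod_{l\ge2}(z+\nu_l)}{\prod_{l}(z+\lambda_l)} .
\]
The residues of $B$ at $\lambda_{r+1},\ldots,\lambda_p$ are negative, so $B$ has a zero $\beta_k\in(\lambda_{k+1},\lambda_k)$ for $r<k<p$. With $\sigma_1,\ldots,\sigma_r$, this accounts for $p-1$ zeros. Hence
\[
B(z)=-C\,\frac{\prod_{j\le r}(z-\sigma_j)\prod_{r<k<p}(z-\beta_k)}{\prod_l(z-\lambda_l)},
\]
and $C>0$ because $B(z)\to+\infty$ as $z\downarrow\lambda_1$. It follows that
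\[
K(z)=\frac{C\|y\|^2}{(z+\sigma_1')(z-\sigma_p)}\prod_{l\ge2}\frac{z+\nu_l}{z+\sigma_l'}\prod_{r<k<p}\frac{z-\beta_k}{z-\sigma_k}.
\]
Since $\nu_l>\sigma_l'$ and $\beta_k<\sigma_k$, each factor is positive and decreasing on $(\sigma_{r+1},\infty)$.

\smallskip\noindent{\it Step 3: $\sum_jc_j>0$.}
Let $L(z)=\sum_{j\le r}c_j/(\sigma_j-z)=P(z)/\Pi(z)$. For $i\le r$ we have $L(\lambda_i)=\phi_i/y_i>0$, so $P$ alternates in sign at $\lambda_1,\ldots,\lambda_r$. Thus $P$ has degree exactly $r-1$, and all its zeros lie in $(\lambda_r,\lambda_1)$. Consequently $L>0$ on $(-\infty,\lambda_r]$, and $\sum_jc_j=\lim_{z\to-\infty}|z|L(z)>0$.

\smallskip\noindent{\it Step 4: the $c_j$ change sign at most once.}
For $l\ne j$, the equations $\Psi_\tau(\sigma_j)=\Psi_\tau(\sigma_l)=0$ give
\[
h_j^\top h_l=\frac{m(\sigma_j)-m(\sigma_l)}{\sigma_j-\sigma_l}=\tau\sum_{k=1}^p\frac{y_k^2}{(\sigma_j+\lambda_k)(\sigma_l+\lambda_k)} .
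\]
For $l=j$, the value of $h_j^\top h_j$ is the last expression plus $\Psi_\tau'(\sigma_j)$. Hence
\[
h_j^\top w=\Psi_\tau'(\sigma_j)c_j+\tau\sum_{k=1}^p\frac{y_k^2L(-\lambda_k)}{\sigma_j+\lambda_k}.
\]
On the other hand, $h_j^\top w^*=0$ gives $h_j^\top w=(1+t^{-2})\sum_{k>r}y_kw_k/(\sigma_j-\lambda_k)$. Therefore $\sigma_j\Psi_\tau'(\sigma_j)c_j=G(\sigma_j)$, where
\[
G(z)=(1+t^{-2})\sum_{k>r}y_kw_k\frac z{z-\lambda_k}-\tau\sum_{k=1}^py_k^2L(-\lambda_k)\frac z{z+\lambda_k}.
\]
As $w_k>0$ and $L(-\lambda_k)>0$, the function $G$ is decreasing on $(\lambda_{r+1},\infty)$.

Let $z_0$ be the largest $\sigma_j$ with $c_j>0$, which exists by Step 3. Then $c_j>0$ when $\sigma_j\le z_0$, and $c_j\le0$ otherwise. By Steps 2 and 3,
\[
\sum_jc_jK(\sigma_j)\ge K(z_0)\sum_jc_j>0 ,
\]
so the derivative (\ref{deriv}) is negative. \qed

\subsection{Proof of Theorem~\ref{thm.span}}\label{app.span}

(a) For each method and small $y$, scale the $j$th direction to have $j$th coordinate one. Collect the first $r$ directions in a matrix $W$, with upper $r\times r$ block $W_+$ and lower block $W_-$. The estimated subspace is the graph of $T=W_-W_+^{-1}$. These matrices are real analytic in $y$ near zero.

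For $k\ne j$, the $j$th eigenvector of $\Sigma+\omega yy^\top$, scaled in this way, has $k$th coordinate
\[
\omega y_ky_j/(\lambda_j-\lambda_k)+\omega^2Q_{kj}(y)+O(\|y\|^6),
\]
where $Q_{kj}$ is a quartic form. Also $\omega_j=1-m(-\lambda_j)+O(\|y\|^4)$. By (\ref{Phi}), $\Phi_j(\lambda_k)/\Phi_j(\lambda_j)=1-J_{kj}(y)+O(\|y\|^4)$, where
\[
J_{kj}(y)=\sum_l\frac{2s_j(s_j-s_k)y_l^2}{(\lambda_l+\lambda_j)(s_l+s_j)(s_l+s_k)} .
\]
By Theorem~\ref{thm.exact}, the three matrices $W$ thus differ by $O(\|y\|^4)$. Since $W_+=I+O(\|y\|^2)$ and $W_-=O(\|y\|^2)$, the differences between the matrices $T$ equal those between the matrices $W_-$ up to $O(\|y\|^6)$. By equivariance under sign changes, $T_{kj}$ is odd in $y_k$ and in $y_j$ for $j\le r<k$. Every term of its Taylor series is therefore divisible by $y_ky_j$, and
\begin{equation}\label{small}
\begin{aligned}
T_{kj}^\pca&=\frac{y_ky_j}{\lambda_j-\lambda_k}\{1+O(\|y\|^2)\},\\
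T^\pca_{kj}-T^\cdm_{kj}&=\frac{y_ky_j}{\lambda_j-\lambda_k}\{m(-\lambda_j)+O(\|y\|^4)\},\\
T^\cdm_{kj}-T^\ppca_{kj}&=\frac{y_ky_j}{\lambda_j-\lambda_k}\{J_{kj}(y)+O(\|y\|^4)\}.
\end{aligned}
\end{equation}
Here $m(-\lambda_j)$ and $J_{kj}$ are positive definite quadratic forms in $y$. Hence $0<T^\ppca<T^\cdm<T^\pca$ entrywise for small generic $y$. This orders the norms $\|T\|=\tan\Theta$.

Next, $r\xi={\rm tr}\,(I+T^\top T)^{-1/2}$ has gradient $-T(I+T^\top T)^{-3/2}$. On the segments joining the three matrices, the $(k,j)$ entry of this gradient is $-y_ky_j\{(\lambda_j-\lambda_k)^{-1}+O(\|y\|^2)\}<0$. This orders the values of $\xi$.

\smallskip
(b) First let $p=r+1$. With $N\to\infty$, take
\[
\lambda_k=N^{-4k},\qquad y=\sum_{k<r}N^ke_k+N^rb,\qquad b=e_r\cos\theta+e_{r+1}\sin\theta .
\]
Fix $j\le r$. We claim that $\hat\lambda_j/\lambda_j\to\infty$. If $\hat\lambda_j\le M\lambda_j$ along a subsequence, then for large $N$
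\[
1=\sum_k\frac{2\lambda_ky_k^2}{\hat\lambda_j^2-\lambda_k^2}\ge\frac{2y_j^2}{M^2\lambda_j}-\sum_{k<j}\frac{4y_k^2}{\lambda_k}\to\infty,
\]
a contradiction.

By (\ref{right}), the $k$th coordinate of $v_j$ is proportional to $s_ky_k/(\hat\lambda_j^2-\lambda_k^2)$. For $k>j$ its modulus is therefore at most $s_ky_k/(s_jy_j)$, which tends to zero. Orthonormality gives $v_j\to e_j$, after a choice of the sign of the pair $(u_j,v_j)$.

For $\omega\in\{1,2\}$, let $P_j$ project onto the first $j$ eigenvectors of $\Sigma+\omega yy^\top$. By interlacing, the remaining eigenvalues are at most $\lambda_j$. Hence $\lambda_k\|(I-P_j)e_k\|^2\le\lambda_j$ and $\|(I-P_j)y\|^2\le\lambda_j$. It follows that the range of $P_j$ tends to $\rmspan(b,e_1,\ldots,e_{j-1})$. With $\omega=1$ and $j=r$, this gives $\Theta(\tilde{\mathcal S}_r)\to\theta$.

With $\omega=2$, we use (\ref{fg}) and the bound $(v_j^\top\Sigma v_j)^2\le v_j^\top\Sigma^2v_j\le\hat\lambda_j^2$ to obtain
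\[
\|(I-P_j)u_j\|^2\le\lambda_j\,u_j^\top A^{-1}u_j=\frac{\lambda_j\,v_j^\top\Sigma v_j}{\hat\lambda_j^2}\le\frac{\lambda_j}{\hat\lambda_j}\to0 .
\]
By orthonormality, every limit point of $u_1$ is $\pm b$, and every limit point of $u_j$ is $\pm e_{j-1}$ for $2\le j\le r$. By Theorem~\ref{thm.exact}, the coordinates of $u_j+v_j$ have, up to a common factor, the signs of $\hat\lambda_j-\lambda_k$. The $j$th coordinate stays positive and bounded away from zero, which fixes that factor. Thus $u_1\to b$ and $u_j\to-e_{j-1}$, so that
\[
\hat{\mathcal S}_r\to\rmspan(e_1+b,\ e_2-e_1,\ \ldots,\ e_r-e_{r-1}).
\]
This hyperplane has normal vector $(1,\ldots,1,-\cot(\theta/2))^\top$, and the normal vector of $\Sr$ is $e_{r+1}$. Hence $\tan\Theta(\hat{\mathcal S}_r)\to\sqrt r\tan(\theta/2)$.

For larger $p$, append coordinates with smaller eigenvalues and with $y_k=0$. The first $r$ estimates are unchanged, and their eigenvalues remain simple. For each $N$, a sufficiently small perturbation then makes $y$ generic.

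\smallskip
(c) In the construction with $p=r+1$, add a coordinate $e_*$ with eigenvalue $2N^{-4r}$, on which $y$ vanishes. For large $N$ we have $\tilde\lambda_r>\hat\lambda_r>2N^{-4r}$, so both estimated subspaces are unchanged. The target is now $\rmspan(e_1,\ldots,e_{r-1},e_*)$, and one principal angle equals $\pi/2$ for both methods.

The limiting subspace of PCA contains $e_1,\ldots,e_{r-1}$, so $\xi(\tilde{\mathcal S}_r)\to(r-1)/r$. The limiting subspace of PPCA does not contain $e_1$. As $r\ge2$, a second angle has a positive limit, and $\lim\xi(\hat{\mathcal S}_r)<(r-1)/r$. Fix a large $N$, then append coordinates and perturb $y$ as in (b). \qed

\subsection{Proof of Theorem~\ref{thm.risk}}

Let $Z=(S_1-\Sigma,S_2-\Sigma)$, and let $|\cdot|$ be a Euclidean norm on pairs of symmetric matrices. We use two standard facts. The first is Karamata's theorem (Bingham, Goldie and Teugels, 1987). It states that $E\|X\|^s1\{\|X\|\le t\}$ for $s>\alpha$, and $E\|X\|^s1\{\|X\|>t\}$ for $0<s<\alpha$, are asymptotic to $\alpha|s-\alpha|^{-1}t^sP(\|X\|>t)$. The second is the inequality of Rosenthal (1970). For independent centered vectors $Y_i$ in a fixed dimension and $k\ge2$, it states that
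\[
E\Big|\sum_iY_i\Big|^k\le C\Big\{\sum_iE|Y_i|^k+\Big(\sum_iE|Y_i|^2\Big)^{k/2}\Big\}.
\]

\begin{lem}\label{lem}
Let $\Delta$ be a bounded Borel function. Suppose that, for $\mu$-almost every $y$, it is continuous at $(2yy^\top,0)$ and at $(0,2yy^\top)$, with a common value $\Delta_0(y)$. Assume one of the following near $Z=0$:
\begin{enumerate}
\item[(i)] $2<\alpha<6$ and $\Delta(Z)=C_3(Z)+O(|Z|^4)$ for a cubic form $C_3$;
\item[(ii)] $2<\alpha<4$ and $\Delta(Z)=O(|Z|^2)$.
\end{enumerate}
Then $\Delta_0$ is $\mu$-integrable and $E\Delta(Z)/\pi_n\to\int\Delta_0\,d\mu$.
\end{lem}

\begin{proof}
Near zero, $\Delta_0(y)$ is $O(\|y\|^6)$ in case (i) and $O(\|y\|^4)$ in case (ii). This gives integrability. Since $\Delta$ is bounded, the remainder bounds in (i) and (ii) hold for all $Z$.

Fix $\delta\in(0,1)$, and call $X_i$ {\it large} if $\|X_i\|>\delta\sqrt n$. Note that $\pi_n\to0$. Two or more observations are large with probability $O(\pi_n^2)$. Exactly one is large with probability $\{\delta^{-\alpha}+o(1)\}\pi_n$. Given the latter event, the large observation divided by $\sqrt n$ converges in law to the normalized restriction of $\mu$ to $\{\|y\|>\delta\}$. By the law of large numbers, the other observations contribute $o_p(1)$ to $Z$. This event therefore contributes $\pi_n\{\int_{\|y\|>\delta}\Delta_0\,d\mu+o(1)\}$ to $E\Delta(Z)$.

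Let $E'$ denote expectation given that no observation is large. Under $E'$, $Z=\sum_iZ_i$ is a sum of independent terms with $|Z_i|\le C(1+\|X_i\|^2)/n$. Put $M_n=|E'Z|$ and $V_k=\sum_iE'|Z_i|^k$. Since $E(XX^\top)=\Sigma$, Karamata's theorem gives
\[
M_n\le CE\|X\|^21\{\|X\|>\delta\sqrt n\}=O(\pi_n),\qquad
\limsup_n\frac{V_k}{\pi_n}\le C\delta^{2k-\alpha}\quad(2k>\alpha),
\]
with $C$ independent of $\delta$. Also $V_2\le n^{-\min(1,\,\alpha/2-1)+o(1)}$, so $V_2^2=o(\pi_n)$ when $2<\alpha<6$. Independence and Rosenthal's inequality give
\[
|E'C_3(Z)|\le C(V_3+M_nV_2+M_n^3),\qquad E'|Z|^4\le C(V_4+V_2^2+M_n^4),
\]
and $E'|Z|^2\le V_2+M_n^2$. Hence $\limsup|E'\Delta(Z)|/\pi_n$ is at most $C\delta^{6-\alpha}$ in case (i) and at most $C\delta^{4-\alpha}$ in case (ii). Let $\delta\to0$.
\end{proof}

\noindent{\it Proof of (a) and (b).}
Choose the three first directions to have positive first coordinate. Near $Z=0$ they are real analytic in $(S_1,S_2)$. They are symmetric in the two arguments, and they coincide when $S_1=S_2$. The differential of a symmetric map at $(\Sigma,\Sigma)$ is determined by its restriction to the diagonal, so the three directions have the same linear term. Each loss is the squared norm of the last $p-1$ coordinates. Thus each loss is $O(|Z|^2)$, and the difference of any two has the form required in (i).

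Each loss is continuous at every positive definite pair where the relevant leading eigenvalue is simple. Consider a ray $y=\varrho e$, and let $\mathcal I=\{k:e^\top\gamma_k\ne0\}$. All matrices are block diagonal with respect to $\mathcal I$ and its complement, and $y$ is generic within the block $\mathcal I$. There are three cases.
\begin{itemize}
\item If $\mathcal I=\{1\}$, the leading eigenvalues are simple and all losses vanish.
\item If $1\in\mathcal I$ and $|\mathcal I|\ge2$, the leading eigenvalues are simple. Theorems~\ref{thm.exact}--\ref{thm.dir}, applied to the block, give $0<\ell^\ppca<\ell^\cdm<\ell^\pca$ along the whole ray.
\item If $1\notin\mathcal I$, the leading eigenvalue of the block increases strictly to infinity with $\varrho$. Each loss jumps from zero to one at the single radius where this eigenvalue crosses $\lambda_1$. That radius is the same for PPCA and CDM-PCA. By Theorem~\ref{thm.exact}(a), it is strictly smaller for PCA.
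\end{itemize}
Each ray has at most two exceptional points, so these points form a $\mu$-null set. Part (a) follows from Lemma~\ref{lem}(i) applied to the differences of the losses. Part (b) follows from Lemma~\ref{lem}(ii) applied to the losses themselves. The signs of the limits are given by the three cases above.

\smallskip\noindent{\it Proof of (c).}
Let $\Delta$ be the loss of PPCA minus that of PCA. Then $\Delta=C_3+C_4+O(|Z|^5)$, where $C_3$ and $C_4$ are forms of degrees three and four that depend only on $\Sigma$. Let $F$ be any distribution with mean zero, covariance $\Sigma$ and $E\|X\|^6<\infty$, and truncate as in Lemma~\ref{lem} with $\delta=1$. By dominated convergence, the probability of a large observation and the quantities $M_n$, $V_4$ and $V_5$ are all $o(n^{-2})$. Also $V_2=O(n^{-1})$, so Rosenthal's inequality gives $E'|Z|^5=o(n^{-2})$. Expanding $E'C_3(Z)$ and $E'C_4(Z)$ by independence, we obtain
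\[
n^2(R_n^\ppca-R_n^\pca)\to c(F),
\]
where $c(F)$ is a polynomial in the moments of $F$ of order at most six.

We show that $c(F)>0$ for $F=N(0,\Sigma)$. Let $n\ge2p$ and $S=\frac12(S_1+S_2)$. Given $S$, the density of $S_1$ is proportional to a power of $\det(S_1)\det(2S-S_1)$. It is thus invariant under the reflections $\tilde\gamma_k\mapsto-\tilde\gamma_k$. By equivariance, $E(\hat\gamma_1\hat\gamma_1^\top\mid S)$ is diagonal in the basis $\{\tilde\gamma_k\}$, and hence
\[
R_n^\ppca-R_n^\pca=E\sum_{k\ge2}(\hat\gamma_1^\top\tilde\gamma_k)^2\big\{(\gamma_1^\top\tilde\gamma_1)^2-(\gamma_1^\top\tilde\gamma_k)^2\big\}.
\]
Each term in braces is at least $\frac12$ when $(\gamma_1^\top\tilde\gamma_1)^2\ge\frac34$, an event whose complement has exponentially small probability.

Near zero, $\hat\gamma_1-\tilde\gamma_1=Q(Z)+O(|Z|^3)$ for a quadratic map $Q$. This map is not zero: by (\ref{small}) with $r=1$, the difference has exact order $\|y\|^4$ at $Z=(2yy^\top,0)$ along a generic ray. Now $\sqrt n\,Z$ converges in law to a nondegenerate Gaussian pair $Z_\infty$. Fatou's lemma gives $c(F)\ge\frac12E\|Q(Z_\infty)\|^2>0$.

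Finally, mix $N(0,\Sigma)$ with a small proportion of the multivariate $t_\alpha$ distribution having mean zero and covariance $\Sigma$. The mixture is regularly varying with index $\alpha$. As $\alpha>6$, its moments up to order six tend to the Gaussian ones as the proportion tends to zero. Hence $c(F)>0$ for a sufficiently small positive proportion. \qed

\begin{thebibliography}{}
\bibitem{}
Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). {\it Regular Variation}. Cambridge University Press.

\bibitem{}
Bunch, J. R., Nielsen, C. P., and Sorensen, D. C. (1978). Rank-one modification of the symmetric eigenproblem. {\it Numerische Mathematik}, 31, 31-48.

\bibitem{}
Hult, H., Lindskog, F., Mikosch, T., and Samorodnitsky, G. (2005). Functional large deviations for multivariate regularly varying random walks. {\it Annals of Applied Probability}, 15(4), 2651-2680.

\bibitem{}
Hung, H. and Huang, S. Y. (2023). On the efficiency-loss free ordering-robustness of product-PCA. {\it arXiv:2302.11124}.

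\bibitem{}
Hung, H., Jou, Z. Y., Huang, S. Y., and Eguchi, S. (2025). The $\phi$-PCA framework: a unified and efficiency-preserving approach with robust variants. {\it arXiv:2510.13159}.

\bibitem{}
Hung, H., Yeh, C. C., and Huang, S. Y. (2024). On the asymptotic properties of product-PCA under the high-dimensional setting. {\it arXiv:2407.19725}.

\bibitem{}
Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. {\it Israel Journal of Mathematics}, 8, 273-303.

\bibitem{}
Wang, S. H. and Huang, S. Y. (2022). Perturbation theory for cross data matrix-based PCA. {\it Journal of Multivariate Analysis}, 190, 104960.

\bibitem{}
Yata, K. and Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. {\it Journal of Multivariate Analysis}, 101(9), 2060-2077.
\end{thebibliography}
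\end{document}
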